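# Safe Temporal Logic Verification of Linear and Small-Gain Gaussian Systems in Polynomial Time, up to a Small Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that a discrete-time system with Gaussian noise, started from a given state, violates a safe LTL formula over a finite horizon. The results cover all linear systems with affine predicates, stable or not, and smooth nonlinear networks with a small-gain condition and bounded curvature. We give a deterministic algorithm whose output is always an upper bound on the violation probability. The output is at most $1+\varepsilon$ times the violation probability of an $\varepsilon$-perturbed problem, with slightly more noise and slightly stricter predicates, plus a tolerance $\zeta$. For fixed $\varepsilon$, formula width and sensitivity constant, the number of real operations is polynomial in the state dimension, the horizon, the formula size and $1/\zeta$. Linear systems need no tolerance. We also prove that sums of exponential barrier certificates, on an augmented state, are complete for these systems up to a universal factor in the noise level and a margin independent of dimension and horizon.

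## 1 Introduction

Finite abstractions approximate temporal logic probabilities of stochastic systems with formal error bounds, but their size grows exponentially with the state dimension [2]. Monte Carlo simulation has no such growth, and importance sampling can handle unions of rare events [3]. The conclusions of these sampling methods hold only with some confidence.

Barrier certificates give bounds that hold with certainty and need no grid [4, 5]. Jagtap, Soudjani and Zamani [1] brought them to safe LTL over finite traces. They split the violation into sequential reachability tasks, bound each task by a certificate, and combine the results. Their aim was a tight bound free of the curse of dimensionality, but their method has no tightness guarantee. Later work constructs certificates compositionally under small-gain conditions [6], improves their synthesis in practice [7], and proves converse theorems for polynomial certificates of sufficiently high degree [8, 9]. We know of no earlier method for high-dimensional systems that is at once sound, nearly tight and polynomial-time.

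We give such a method for linear systems with affine predicates and for smooth small-gain networks. Let $p(\sigma,\delta)$ be the violation probability when the noise is multiplied by $\sigma$ and every literal must hold with margin $\delta$. Theorem 1 computes a number $\hat p$ with
$$\mathbb P\{\text{violation}\}\le \hat p\le(1+\varepsilon)\,p(\sigma,\varepsilon)+\zeta,\qquad 1\le\sigma\le1+\varepsilon .$$
The cost is polynomial. Its exponent depends only on $\varepsilon$, on a sensitivity constant $L$ of the system, and on the *width* $\ell$ of the formula. The width bounds how many failed literals are needed to witness a violation. In the safe fragment of [1] it is independent of the horizon, and conjunctions do not increase it.

Theorem 2 concerns the principle behind [1], which is to cover the violation by simple events and add up their certified bounds. With a suitable cover, this loses only a universal factor in the noise level and a margin $O(L\sqrt{\log 4\ell})$. It is an analogue, for correlated Gaussian variables, of the Kahn–Kalai theorem on the tightness of union bounds [10].

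The closest algorithmic work is Meka's approximation scheme for the expected supremum of a Gaussian process [11]. We follow its outline: reduce the dimension, compare, and discretize. That scheme concerns a convex function and uses Slepian's inequality. Our events are nonconvex and depend nonlinearly on the noise, and the main new step is a comparison inequality for them (Lemma 3). The deterministic algorithms for DNF formulas in [12] and for polytopes in [13] need no perturbation but take superpolynomial time. Theorem 2 combines Talagrand's majorizing measure theorem [14] with a decomposition of Gaussian measure into log-concave pieces, an idea used by Hua, Song and Tudose for Talagrand's convexity problem [15]; see also [16].

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix. The bracket $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The density of $\mathcal N(0,vI)$ is $\gamma_v$. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$,
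$$\sum_{z\in\mathbb Z^d}e^{-\|z\|^2}\le2^d,\qquad \#\{z\in\mathbb Z^d:\|z\|\le R\}\le 2^de^{R^2}.\tag{1}$$

Algorithms use real arithmetic. Elementary functions have unit cost and symmetric eigendecomposition has polynomial cost. We do not track rounding errors.

### 2.2 Discrete-time stochastic systems

We consider
$$x(k+1)=f_k(x(k),w(k)),\qquad x(k)\in\mathbb R^n,$$
with a given $x(0)$ and traces $x(0),\dots,x(N-1)$. The noise is stacked into $w=(w(0),\dots,w(N-2))\in\mathbb R^D$. Unless stated otherwise, $w$ is a standard Gaussian vector $G$. The atomic propositions are $p_j=\{x:g_j(x)\ge0\}$ for $j=1,\dots,m$.

### 2.3 Safe linear temporal logic over finite traces

Safe formulas are generated by
$$\varphi::=p_j\mid\neg p_j\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\square\varphi ,$$
with the semantics of [1]. In particular, $\bigcirc\varphi$ is false at the last position.

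**Definition 1.** A literal has *width* $1$. The width of a conjunction is the larger of the two widths, and that of a disjunction is their sum. The operators $\bigcirc$ and $\square$ preserve width. We write $\ell$ for the width of $\varphi$.

Let $i$ range over the $2mN$ pairs consisting of a time $k$ and a literal. Fix units $s_i>0$. Put $h_i(w)=-g_j(x(k))/s_i$ if the literal is $p_j$, and $h_i(w)=g_j(x(k))/s_i$ if it is $\neg p_j$. A false literal has $h_i\ge0$.

For $\delta\ge0$, let $V^\delta$ be the set of $w$ for which $\varphi$ evaluates to false when exactly the pairs with $h_i(w)\ge-\delta$ are declared false. Define
$$p(\sigma,\delta)=\mathbb P\{\sigma G\in V^\delta\}.$$
The formula is monotone in its literals. Hence $V^\delta$ increases with $\delta$, and $V^0$ contains every violating noise sequence.

### 2.4 Problem formulation

**Problem 1.** Compute deterministically a number $\hat p\ge p(1,0)$ that is not much larger than $p(\sigma,\delta)$, for some $\sigma$ close to $1$ and $\delta$ close to $0$.

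Then $1-\hat p$ is a guaranteed lower bound on the probability of satisfying $\varphi$. If this bound is poor, a nearby problem really has a poor satisfaction probability.

**Example 1.** Consider a building with $n$ rooms and saturating thermostats,
$$x_j(k+1)=\sum_l F_{jl}x_l(k)+b_j+u_j\tanh(T_j-x_j(k))+(Ew(k))_j .$$
Assume that $\sum_l|F_{jl}|+|u_j|\le\rho<1$ and that the rows of $E$ have norm at most $1$. Let $p_j$ say that $x_j$ is at or above a limit. The formula
$$\bigwedge_{j,l\text{ adjacent}}\square(\neg p_j\vee\neg p_l)\ \wedge\bigwedge_{j<l<t}(\square\neg p_j\vee\square\neg p_l\vee\square\neg p_t)$$
says that adjacent rooms never overheat together and that at most two rooms ever overheat. Its width is $3$ for all $n\ge3$ and all $N$.

## 3 Decomposition into Witnesses

**Lemma 1.** There is a family $\mathcal W$ of at most $(2mN+1)^\ell$ sets, each of at most $\ell$ pairs, such that for every $\delta$,
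$$V^\delta=\bigcup_{S\in\mathcal W}\{w:h_i(w)\ge-\delta\text{ for all }i\in S\}.$$
It can be computed in time polynomial in $(2mN+1)^\ell$ and $|\varphi|$.

*Proof.* We claim that whenever $\varphi$ is false at some position, at most $\ell$ false pairs force this, whatever the values of the other pairs. This follows by induction on $\varphi$. For a literal, take its pair. For $\wedge$ and $\square$, take the set of one false conjunct or position. For $\vee$, take the union of the two sets. For $\bigcirc$, take the set at the next position, or the empty set at the last position.

Let $\mathcal W$ consist of all sets of at most $\ell$ pairs that force falsity at position $0$. By monotonicity, each candidate is tested by one evaluation of $\varphi$. ∎

We call the members of $\mathcal W$ *witnesses*. If $\emptyset\in\mathcal W$, violation is certain, so we exclude this case.

**Assumption 1.** There are a constant $L\ge1$, a matrix $A\in\mathbb R^{J\times D}$ whose rows $a_r$ have norm at most $1$, numbers $c_{ir}\ge0$, and $C^2$ functions $\psi_i:\mathbb R^J\to\mathbb R$ such that $h_i(w)=\psi_i(Aw)$ and, everywhere,
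$$|\partial_r\psi_i|\le c_{ir},\qquad \sum_r c_{ir}\le L,\qquad\|\nabla^2\psi_i\|_1\le L .$$

**Lemma 2.** Assumption 1 holds in the following cases, with $A$ and $c_{ir}$ computable in polynomial time.

(a) *Linear case.* All $f_k$ and $g_j$ are affine, and $s_i$ is at least the standard deviation of the corresponding $g_j(x(k))$. Then $L=1$.

(b) *Small-gain networks.* The dynamics are $x(k+1)=f(x(k))+Ew(k)$, the rows of $E$ have norm at most $1$, and $s_i=1$. The functions $f$ and $g_j$ are $C^2$. The Jacobian of $f$ is bounded entrywise in absolute value by a given matrix $\Gamma$ with row sums at most $\rho<1$. Each $\nabla g_j$ is bounded in the same way by a given vector with sum at most $1$. The Hessians of all $g_j$ and of all components of $f$ have $\|\cdot\|_1\le H$. Then $L=(1+2H)/(1-\rho)^3$.

*Proof.* In (a), $h_i(w)=\langle a_i,w\rangle-t_i$ with $\|a_i\|\le1$. Take $\psi_i(y)=y_i-t_i$.

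In (b), let $y=Aw$ collect the vectors $y(t)=Ew(t)$. The Jacobian of $x(k)$ with respect to $y(t)$, for $t<k$, is bounded entrywise by $\Gamma^{k-1-t}$. For each coordinate of $x(k)$, these bounds sum to at most $1/(1-\rho)$.

Let $H_k$ be the supremum of the $\|\cdot\|_1$-norms of the Hessians of the coordinates of $x(k)$. The chain rule gives $H_0=0$ and $H_{k+1}\le\rho H_k+H/(1-\rho)^2$, so $H_k\le H/(1-\rho)^3$. Applying the chain rule to $g_j(x(k))$ finishes the proof. ∎

Case (a) needs neither stability nor nondegenerate noise. Case (b) allows dense coupling and correlated noise coordinates. In Example 1 it gives $L=3/(1-\rho)^3$.

Assumption 1 is in force in Sections 4–6. Put $M=n+mN+D+J+|\varphi|$ and
$$U^\delta=\{y\in\mathbb R^J:\max_{S\in\mathcal W}\min_{i\in S}\psi_i(y)\ge-\delta\},$$
so that $p(\sigma,\delta)=\mathbb P\{\sigma AG\in U^\delta\}$.

## 4 A Comparison Inequality

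A little independent noise rarely destroys a witness, because a witness has only $\ell$ members. So a small positive semidefinite increase of the covariance cannot lower the violation probability much, if a margin is allowed. We show that the increase only needs to be nearly nonnegative in the directions seen by *two witnesses at a time*. This will let us change the rank of the covariance.

Let $\mathcal C$ be the set of $v\in\mathbb R^J$ for which there are $S,S'\in\mathcal W$ with
$$|v_r|\le\sum_{i\in S}c_{ir}+\sum_{i\in S'}c_{ir}\quad\text{for all }r.\tag{2}$$
Fix $\delta,\zeta\in(0,1/2)$ and put $\Lambda=\log(|\mathcal W|/\zeta)$. The proof uses Gaussian interpolation of a smoothed maximum, as in [17].

**Lemma 3.** Let $y,y'$ be centered Gaussian vectors in $\mathbb R^J$, and let $\Delta=\operatorname{Cov}y'-\operatorname{Cov}y$. Suppose that, for some $\kappa\le\delta^2/(32L^2\log(\ell/\delta))$,
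$$|\Delta_{rr'}|\le\kappa\ \text{ for all }r,r',\qquad v^{\mathsf T}\Delta v\ge-\kappa/\Lambda\ \text{ for all }v\in\mathcal C .$$
Then for every $s\ge0$,
$$(1-\delta)\,\mathbb P\{y\in U^s\}\le\mathbb P\{y'\in U^{s+\delta}\}+\zeta .$$

*Proof.* Adding $s$ to every $\psi_i$, we may assume $s=0$. Put
$$\alpha=\frac3\delta\log\frac\ell\delta,\qquad\beta=\alpha+\frac{3\Lambda}\delta,\qquad u_S=-\frac1\alpha\log\sum_{i\in S}e^{-\alpha\psi_i}.$$
Then $\min_{i\in S}\psi_i-\alpha^{-1}\log\ell\le u_S\le\min_{i\in S}\psi_i$. The gradient $\nabla u_S$ is a convex combination of the $\nabla\psi_i$ with $i\in S$, and $\|\nabla^2u_S\|_1\le L+2\alpha L^2$. Define
$$R_\theta=\frac1\beta\log\Big(1+\sum_{S\in\mathcal W}e^{\beta(u_S+\theta)}\Big),\qquad F_\theta=1-e^{-\alpha R_\theta}\in[0,1].$$

On $U^0$ we have $R_{\delta/3}\ge\delta/3-\alpha^{-1}\log\ell$, and therefore $F_{\delta/3}\ge1-\delta$. Outside $U^\delta$ every $u_S$ is below $-\delta$, so
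$$F_{2\delta/3}\le\alpha R_{2\delta/3}\le(\alpha/\beta)|\mathcal W|e^{-\beta\delta/3}\le\zeta .$$
It therefore suffices to prove $\mathbb EF_{\delta/3}(y)\le\mathbb EF_{2\delta/3}(y')$.

Take $y,y'$ independent. Let $y_t=\sqrt{1-t}\,y+\sqrt t\,y'$ and $\theta=(1+t)\delta/3$. Put $\pi_S=e^{\beta(u_S+\theta-R_\theta)}$ and $\bar\pi=\sum_S\pi_S=\partial_\theta R_\theta$. The first and second derivatives of $F_\theta$ are bounded. Gaussian integration by parts gives, for $0<t<1$,
$$\frac d{dt}\mathbb EF_\theta(y_t)=\mathbb E\Big[\alpha e^{-\alpha R_\theta}\Big(\frac{\delta\bar\pi}3+\frac12\langle\Delta,\nabla^2R_\theta\rangle-\frac\alpha2\nabla R_\theta^{\mathsf T}\Delta\nabla R_\theta\Big)\Big].\tag{3}$$

Add an index $0$ with $\pi_0=1-\bar\pi$ and $\nabla u_0=0$. Then
$$\nabla^2R_\theta=\sum_{S\in\mathcal W}\pi_S\nabla^2u_S+\frac\beta2\sum_{S,S'\in\mathcal W\cup\{0\}}\pi_S\pi_{S'}(\nabla u_S-\nabla u_{S'})(\nabla u_S-\nabla u_{S'})^{\mathsf T}.$$
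Each difference of gradients lies in $\mathcal C$. The pairs other than $(0,0)$ have total weight at most $2\bar\pi$. Hence
$$\langle\Delta,\nabla^2R_\theta\rangle\ge-\kappa\bar\pi\,(L+2\alpha L^2+\beta/\Lambda).$$
Also $\|\nabla R_\theta\|_1\le\bar\pi L$, so $\nabla R_\theta^{\mathsf T}\Delta\nabla R_\theta\le\kappa\bar\pi L^2$.

Both $\Lambda$ and $\log(\ell/\delta)$ are at least $\log2$, so $\beta/\Lambda\le3\alpha$ and $\alpha\ge1$. The inner parenthesis in (3) is thus at least $\bar\pi(\delta/3-\tfrac72\kappa\alpha L^2)$. This is nonnegative by the bound on $\kappa$. ∎

## 5 Computation of Probabilities

We keep $\delta$, $\zeta$ and $\Lambda$, and put
$$\eta=\Big(\frac{\delta^2}{10\ell L}\Big)^2 .$$
The noise will be replaced by a Gaussian vector of logarithmic dimension, and that vector by a weighted lattice.

### 5.1 Reducing the dimension of the noise

We use the derandomized Johnson–Lindenstrauss lemma [18]. Given $T\ge2$ vectors in $\mathbb R^D$ and $\eta'\in(0,1)$, it finds a linear map into dimension $O(\eta'^{-2}\log T)$ that preserves their squared norms within factors $1\pm\eta'$. It runs in deterministic time polynomial in $T$, $D$ and $1/\eta'$. The splitting into blocks below is a standard device; see, for example, [19].

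**Lemma 4.** With $(M/\zeta)^{\operatorname{poly}(\ell,L,1/\delta)}$ operations one can find $P\in\mathbb R^{d\times D}$, with $d\le\operatorname{poly}(\ell,L,1/\delta)\log(M/\zeta)$, such that $\Delta_0=A(P^{\mathsf T}P-I)A^{\mathsf T}$ satisfies
$$|(\Delta_0)_{rr'}|\le\eta,\qquad|v^{\mathsf T}\Delta_0v|\le\eta\,(\|A^{\mathsf T}v\|^2+1/\Lambda)\quad\text{for }v\in\mathcal C .$$

*Proof.* Fix $S,S'$, and let $c_r$ be the right side of (2). Then $\sum_rc_r\le2\ell L$, so the matrix $W=2\ell L\sum_rc_ra_ra_r^{\mathsf T}$ has trace at most $4\ell^2L^2$.

Let $v$ satisfy (2) and put $z=A^{\mathsf T}v$. By Cauchy–Schwarz, $\langle z,x\rangle^2\le x^{\mathsf T}Wx$ for all $x$. Thus $z=W^{1/2}\omega$ for some $\omega$ with $\|\omega\|\le1$.

Order an orthonormal eigenbasis of $W$ by decreasing eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Cut it into consecutive blocks of size $d_0=\lceil4\ell^2L^2\Lambda\rceil$, the last possibly smaller. Let $X_0,X_1,\dots$ be their spans, and let $z_j$ be the projection of $z$ on $X_j$. For $j\ge1$, the eigenvalue $\lambda_{jd_0+1}$ is at most the average over the preceding block. Cauchy–Schwarz then gives
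$$\sum_{j\ge1}\|z_j\|\le\Big(\sum_{j\ge1}\lambda_{jd_0+1}\Big)^{1/2}\le(\operatorname{tr}W/d_0)^{1/2}\le\Lambda^{-1/2}.$$

Suppose that the bilinear form $P^{\mathsf T}P-I$ has norm at most $\eta/2$ on every $X_j+X_{j'}$. Then
$$|v^{\mathsf T}\Delta_0v|\le\frac\eta2\Big(\sum_{j\ge0}\|z_j\|\Big)^2\le\eta\,(\|z\|^2+1/\Lambda).$$
For this norm bound it suffices that $P$ preserve squared norms within $1\pm\eta/4$ on a $1/4$-net of the unit sphere of each $X_j+X_{j'}$. In dimension $d'\le2d_0$, such a net is obtained by normalizing the nonzero integer points of norm at most $5\sqrt{d'}$. By (1) it has $e^{O(d_0)}$ points.

Apply [18], with $\eta'=\eta/4$, to all these nets for all $S,S'$, together with the vectors $a_r\pm a_{r'}$. The latter give the entrywise bound by polarization. There are at most $|\mathcal W|^2D^2e^{O(d_0)}+2J^2$ vectors, which gives the stated dimension and cost. ∎

Put $\tilde A=AP^{\mathsf T}/\sqrt{1-\eta}$. Its rows satisfy $\|\tilde a_r\|^2\le2$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$.

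### 5.2 Replacing the noise by a lattice

Call a lattice $\mathcal L\subset\mathbb R^d$ *smooth* if
$$1-\delta\le\det\mathcal L\sum_{x\in\mathcal L}\gamma_v(x-z)\le1+\delta\qquad\text{for all }z\in\mathbb R^d,\ v\ge\eta/2 .\tag{4}$$
This is the smoothing property of [20]. Choose a prime $q$ with $(d+1)2^{d+2}/\delta\le q\le(d+1)2^{d+3}/\delta$. For $a=0,\dots,q-1$, consider the Korobov lattice
$$\mathcal L_a=\pi\sqrt\eta\,\big(\mathbb Z^d+\mathbb Z\,(1,a,\dots,a^{d-1})/q\big)$$
and the weighted count
$$Q_a(s)=\det\mathcal L_a\sum_{x\in\mathcal L_a,\ \tilde Ax\in U^s}\gamma_{1+\eta}(x).$$

**Lemma 5.** For at least three quarters of the values of $a$, the lattice $\mathcal L_a$ is smooth. For each such $a$ and each $s\ge0$,
$$(1-2\delta)\,\mathbb P\{\tilde A\xi\in U^s\}\le Q_a(s+\delta),\tag{5}$$
$$(1-\delta)\,Q_a(s)\le(1+\delta)\,\mathbb P\{\sqrt{1+2\eta}\,\tilde A\xi\in U^{s+\delta}\}.\tag{6}$$

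*Proof.* The dual lattice consists of the vectors $z/(\pi\sqrt\eta)$ with $z\in\mathbb Z^d$ and $\sum_jz_ja^{j-1}\equiv0\pmod q$. By Poisson summation, the middle term of (4) differs from $1$ by at most $\sum e^{-\|z\|^2}$, summed over the nonzero such $z$.

A vector $z\notin q\mathbb Z^d$ satisfies the congruence for fewer than $d$ values of $a$. The nonzero vectors of $q\mathbb Z^d$ contribute at most $2^de^{1-q^2}\le2^d/q$. By (1), the error bound averages to at most $(d+1)2^d/q\le\delta/4$ over $a$. Markov's inequality proves the first claim.

Now let $\mathcal L_a$ be smooth, and let $\tilde Az\in U^s$ with witness $S$. If $\tilde Ax\notin U^{s+\delta}$, Assumption 1 gives
$$\sum_{i\in S}\sum_rc_{ir}|\langle\tilde a_r,x-z\rangle|>\delta.\tag{7}$$
Give each $x\in\mathcal L_a$ the weight $\det\mathcal L_a\,\gamma_\eta(x-z)$. By (4) and the identity
$$\gamma_\eta(x-z)e^{\langle\lambda,x-z\rangle}=e^{\eta\|\lambda\|^2/2}\gamma_\eta(x-z-\eta\lambda),$$
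the weighted sum of $\cosh(\langle\tilde a_r,x-z\rangle/\sqrt{2\eta})$ is at most $(1+\delta)e^{1/2}$. Since $|t|\le\cosh t$, the weighted sum of $|\langle\tilde a_r,x-z\rangle|$ is at most $4\sqrt\eta$.

The points satisfying (7) therefore have weight at most $4\ell L\sqrt\eta/\delta\le\delta$. So the points with $\tilde Ax\in U^{s+\delta}$ have weight at least $1-2\delta$. Integrating against $\gamma_1(z)$ and using $\gamma_1*\gamma_\eta=\gamma_{1+\eta}$ gives (5).

For (6), let $\tilde Ax\in U^s$. The same argument with a continuous Gaussian shows that $\{z:\tilde Az\in U^{s+\delta}\}$ has mass at least $1-\delta$ under $\gamma_\eta(z-x)\,dz$. Multiply by $\det\mathcal L_a\,\gamma_{1+\eta}(x)$ and sum over such $x$. We have
$$\gamma_{1+\eta}(x)\gamma_\eta(z-x)=\gamma_{1+2\eta}(z)\,\gamma_v\Big(x-\tfrac{1+\eta}{1+2\eta}z\Big),\qquad v=\tfrac{\eta(1+\eta)}{1+2\eta}\ge\tfrac\eta2 ,$$
so (4) yields (6). ∎

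### 5.3 The algorithm and its computational complexity

**Theorem 1.** Consider a system with standard Gaussian noise and a given initial state, and a safe formula of width $\ell$. Suppose that Assumption 1 holds, with $A$ and $c_{ir}$ given. For each $\varepsilon\in(0,1)$ there is an explicit $\sigma\in[1,1+\varepsilon]$, depending only on $\ell,L,\varepsilon$, with the following properties.

(a) For each $\zeta_0\in(0,1/2)$, a deterministic algorithm computes $\hat p$ with
$$p(1,0)\le\hat p\le(1+\varepsilon)\,p(\sigma,\varepsilon)+\zeta_0 .$$
It uses $(M/\zeta_0)^{\operatorname{poly}(\ell,L,1/\varepsilon)}$ operations and simulations of the system.

(b) In the linear case of Lemma 2(a), the same inequalities are achieved with $\zeta_0=0$, using $M^{\operatorname{poly}(\ell,1/\varepsilon)}$ operations.

*Proof.* (a) Take $\delta=\varepsilon/24$ and $\zeta=\zeta_0/5$, and set
$$\sigma^2=\frac{(1+2\eta)(1+\eta)}{1-\eta}.$$
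Then $1\le\sigma\le1+\varepsilon$. With $\Sigma=AA^{\mathsf T}$,
$$\tilde A\tilde A^{\mathsf T}-\Sigma=\frac{\eta\Sigma+\Delta_0}{1-\eta},\qquad\sigma^2\Sigma-(1+2\eta)\tilde A\tilde A^{\mathsf T}=\frac{1+2\eta}{1-\eta}(\eta\Sigma-\Delta_0).$$
By Lemma 4, both matrices satisfy the hypotheses of Lemma 3 with $\kappa=3\eta$. This value is small enough because $\log(\ell/\delta)\le\ell/\delta$. Combining Lemma 3 with (5) and (6) gives, for smooth $\mathcal L_a$,
$$(1-\delta)\,p(1,0)\le\frac{Q_a(2\delta)}{1-2\delta}+\zeta,\qquad Q_a(2\delta)\le\frac{1+\delta}{(1-\delta)^2}\big(p(\sigma,4\delta)+\zeta\big).\tag{8}$$

Let $\bar Q_a$ be the part of the sum $Q_a(2\delta)$ with $\|x\|\le R$, where $R^2=8(d+1+\log(1/\zeta))$. We have $\gamma_{1+\eta}(x)\le2^{d/2}e^{-\|x\|^2/8}\gamma_{2+2\eta}(x)$. So for smooth $\mathcal L_a$, (4) shows that the omitted part is at most $\zeta$. Put
$$\hat p_a=\frac{\bar Q_a+2\zeta}{1-3\delta}.$$
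Since $(1+\delta)/((1-\delta)^2(1-3\delta))\le1/(1-6\delta)\le1+\varepsilon/2$, (8) gives
$$p(1,0)\le\hat p_a\le(1+\varepsilon/2)\,p(\sigma,\varepsilon)+\zeta_0\tag{9}$$
for every smooth $\mathcal L_a$. The algorithm computes $\hat p_a$ for all $a$ and returns the median. By Lemma 5, the median satisfies (9).

Each $\mathcal L_a$ consists of $q$ translates of $\pi\sqrt\eta\,\mathbb Z^d$. By (1), its points of norm at most $R$ can be listed by inspecting at most
$$q\,2^d\exp\Big(\big(R/(\pi\sqrt\eta)+\sqrt d\big)^2\Big)$$
candidates. Both this number and $q$ are at most $(M/\zeta_0)^{\operatorname{poly}(\ell,L,1/\varepsilon)}$. Testing $\tilde Ax\in U^{2\delta}$ takes one simulation with the noise sequence $P^{\mathsf T}x/\sqrt{1-\eta}$.

(b) Each witness defines a polyhedron $O_S=\{w:\langle a_i,w\rangle\ge t_i,\ i\in S\}$. If all are empty, return $0$. Otherwise let $r_*$ be the least distance from the origin to one of them. It is found by trying all sets of active constraints. Each nonempty $O_S$ has probability at most $e^{-r_*^2/2}$, so
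$$p(1,0)\le p_+:=|\mathcal W|e^{-r_*^2/2}.$$

A nearest point $w_*\in O_S$ lies in the span of the $a_i$ with $i\in S$, which has dimension at most $\ell$. If the projection of $\sigma G$ on this span is within $\varepsilon$ of $w_*$, then $\sigma G\in V^\varepsilon$. The centered ball of radius $\varepsilon$ has probability at least $(\varepsilon/(4\sqrt\ell))^\ell$, as one sees from its inscribed cube and $\sigma\le2$. Shifting a symmetric set by $w_*$ multiplies its probability by at least $e^{-r_*^2/(2\sigma^2)}$. Hence
$$p(\sigma,\varepsilon)\ge p_-:=\big(\varepsilon/(4\sqrt\ell)\big)^\ell e^{-r_*^2/(2\sigma^2)}.$$

If $p_+\le p_-$, return $p_+$. Otherwise $1-\sigma^{-2}\ge\eta$ implies $r_*^2\le\operatorname{poly}(\ell,1/\varepsilon)\log M$, and so $1/p_-\le M^{\operatorname{poly}(\ell,1/\varepsilon)}$. Run (a) with $\zeta_0=\varepsilon p_-/2$ and apply (9). ∎

**Example 1 (continued).** For fixed $\rho$ and $\varepsilon$, the bound for the building is computed in time polynomial in $n$, $N$ and $1/\zeta_0$, when each $w(k)$ has $n$ coordinates. The coupling pattern and the correlations between the disturbances of different rooms are arbitrary.

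## 6 Completeness of Barrier Certificates

Call the noise *conditionally sub-Gaussian* if $\mathbb E[e^{\langle\lambda,w(k)\rangle}\mid w(0),\dots,w(k-1)]\le e^{\|\lambda\|^2/2}$ for all $k$ and $\lambda$. This includes Gaussian noise multiplied by a state-dependent matrix of norm at most $1$.

For a unit vector $e=(e(0),\dots,e(N-2))\in\mathbb R^D$ and $r>0$, augment the state by a scalar with $z(0)=0$ and $z(k+1)=z(k)+\langle e(k),w(k)\rangle$. Under conditionally sub-Gaussian noise,
$$B(k,z)=\exp\Big(rz-r^2+\frac{r^2}2\sum_{t\ge k}\|e(t)\|^2\Big)$$
is a nonnegative supermartingale along trajectories. It starts at $e^{-r^2/2}$, and its final value is at least $1$ if $\langle e,w\rangle\ge r$. It is thus a barrier certificate for that event.

**Definition 2.** A *barrier cover* is a finite family of pairs $(e,r)$ whose half-spaces $\{\langle e,w\rangle\ge r\}$ cover $V^0$. Its *value* is $\sum e^{-r^2/2}$.

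The value bounds the violation probability under every conditionally sub-Gaussian noise. We construct a good cover in two steps. The first replaces the violation set by a union of half-spaces of small probability. The second makes the sum of their individual bounds small.

Call a probability measure *strongly log-concave* if it has a log-concave density with respect to the law of $G$. Under such a measure and all its exponential tilts, $\langle a,w\rangle$ has variance at most $\|a\|^2$ [21]. If $\bar w$ is the barycenter, it follows that
$$\mathbb Ee^{\langle a,w-\bar w\rangle}\le e^{\|a\|^2/2}.\tag{10}$$

**Lemma 6.** Let $O_j=\{w:l_{ji}(w)\ge0\text{ for all }i\}$, $j=1,\dots,s$, be nonempty polyhedra, with $l_{ji}$ affine. Let $Z$ be a Borel set and let $\tau,\theta>0$. Suppose that $Z$ has mass at least $\tau$ under every strongly log-concave measure whose barycenter satisfies $\min_il_{ji}(\bar w)\ge-\theta$ for some $j$. Then there are affine functions $u_j$, with $u_j\ge1$ on $O_j$, such that
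$$\mathbb P\{\max_ju_j(G)\ge1\}\le\frac3{2\tau}\,\mathbb P\{G\in Z\}.$$

*Proof.* The hypothesis applied to a shifted Gaussian shows that $\mathbb P\{G\in Z\}>0$. For $\lambda\ge0$ put $u_j=1+\sum_i\lambda_{ji}l_{ji}$, so that $u_j\ge1$ on $O_j$. Given $\beta,\kappa>0$, choose $\lambda\ge0$ to minimize
$$\mathbb E\,\frac1\beta\log\Big(1+\sum_je^{\beta u_j(G)}\Big)+\kappa\sum_{j,i}\lambda_{ji}.$$
The objective is smooth and coercive, so a minimizer exists.

Let $\pi_j=e^{\beta u_j}/(1+\sum_{j'}e^{\beta u_{j'}})$ and $\mu_j=\mathbb E\pi_j(G)$. The first-order conditions give $\mathbb E[\pi_jl_{ji}]\ge-\kappa$, with equality when $\lambda_{ji}>0$. Hence $\mathbb E[\pi_ju_j]\le\mu_j$.

The integrand in the objective equals $\sum_j\pi_ju_j$ plus $\beta^{-1}$ times the entropy of a distribution on $s+1$ points. It also dominates $\max(0,u_1,\dots,u_s)$. Therefore
$$\mathbb P\{\max_ju_j(G)\ge1\}\le\sum_j\mu_j+\beta^{-1}\log(s+1).$$

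Each $\pi_j$ is log-concave, so the density $\pi_j/\mu_j$ defines a strongly log-concave measure. If $\mu_j\ge\kappa/\theta$, its barycenter satisfies $l_{ji}\ge-\theta$ for all $i$, and so $\mathbb E[\pi_j\mathbf 1_Z]\ge\tau\mu_j$. Since $\sum_j\pi_j\le1$,
$$\sum_j\mu_j\le\mathbb P\{G\in Z\}/\tau+s\kappa/\theta .$$
Take $\beta$ large and $\kappa$ small. ∎

The majorizing measure theorem [14] provides a universal constant $K$ with the following property. Every finite nonempty $T\subset\mathbb R^D$ has nonempty subsets $T_j$ with $|T_j|\le2^{2^j}$ and
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,T_j)\le K\,\mathbb E\max_{v'\in T}\langle v',G\rangle\qquad\text{for all }v\in T.$$
Put $C=3(2+5K)$. The next lemma is a tail version of a consequence noted by Talagrand [14].

**Lemma 7.** Let $T$ be a finite set of nonzero vectors with $\mathbb P\{\max_{v\in T}\langle v,G\rangle\ge1\}\le\bar p\le1/16$. Then $\{w:\max_{v\in T}\langle v,w\rangle\ge C\}$ is covered by at most $|T|^2$ half-spaces $\{\langle e,w\rangle\ge r\}$, with $\|e\|=1$ and $r>0$, such that $\sum e^{-r^2/2}\le2\bar p^3$.

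*Proof.* Let $R=\max_{v\in T}\|v\|$. A standard normal variable exceeds $t\ge0$ with probability at least $e^{-t^2}/4$. Hence $R^{-2}\ge\log(1/(4\bar p))\ge\frac12\log(1/\bar p)>1$. The maximum of $\langle v,G\rangle$ has median at most $1$ and variance at most $R^2$, so its mean is at most $2$.

Let $j_0$ be least with $2^{j_0}\ge\log(1/\bar p)$. Then $2^{j_0/2}R\le2$. Let $j_1\ge j_0$ be least with $2^{2^{j_1}}\ge|T|$, and replace $T_{j_1}$ by $T$. For $v\in T$, let $v_j$ be a nearest point of $T_j$ when $j_0\le j\le j_1$, and let $v_{j_0-1}=0$. The increments $b_j=v_j-v_{j-1}$ sum to $v$, and
$$\sum_j2^{j/2}\|b_j\|\le2+2K(1+\sqrt2)\le C/3 .$$

If $\langle v,w\rangle\ge C$, some nonzero increment therefore satisfies $\langle b_j,w\rangle\ge3\cdot2^{j/2}\|b_j\|$. These inequalities define the cover. There are at most $|T|$ levels, and level $j$ has at most $\min(|T|,2^{2^{j+1}})$ increments. The sum of the bounds is at most
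$$\sum_{j\ge j_0}2^{2^{j+1}}e^{-9\cdot2^{j-1}}\le\sum_{j\ge j_0}e^{-3\cdot2^j}\le2\bar p^3 .\qquad∎$$

**Theorem 2.** Let $\varphi$ be a safe formula of width $\ell$, and let Assumption 1 hold.

(a) Let $p_*=p\big(C,\,2CL\sqrt{\log4\ell}\big)$. If $p_*\le1/48$, there is a barrier cover of value at most $p_*$.

(b) In the linear case, this cover can be chosen with at most $|\mathcal W|^2$ members, each $e$ being a combination of at most $2\ell$ of the vectors $a_i$. Its validity can be checked by $|\mathcal W|$ linear programs.

(c) For every $\delta>0$ there is $p_0>0$, depending only on $\ell$ and $\delta$, with the following property. In the linear case, if $p(C,\delta)\le p_0$, there is a cover as in (b) of value at most $p(C,\delta)$.

*Proof.* If $V^0$ is empty, use the empty cover. Otherwise $p(C,\delta)>0$ for all $\delta>0$.

(a) Let $Z=C^{-1}V^{2CL\sqrt{\log4\ell}}$, so that $\mathbb P\{G\in Z\}=p_*$. For large $R$, cover $C^{-1}V^0\cap[-R,R]^D$ by finitely many closed cubes of diameter at most $1/4$ that meet $C^{-1}V^0$. Choose $\theta$ so small that every barycenter $\bar w$ allowed in Lemma 6 is within $1/2$ of $C^{-1}V^0$. The functions $h_i$ are $L$-Lipschitz. So some witness $S$ has $h_i(C\bar w)\ge-CL/2$ for all $i\in S$.

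Let $w$ have a strongly log-concave law with barycenter $\bar w$, and put $Y_i=\sum_rc_{ir}|\langle a_r,w-\bar w\rangle|$. Convexity and (10) give $\mathbb Ee^{tY_i/L}\le2e^{t^2/2}$ for $t\ge0$. Hence $\mathbb P\{Y_i>Lt\}\le2e^{-t^2/2}$. With probability at least $1/2$, all $i\in S$ then satisfy
$$h_i(Cw)\ge h_i(C\bar w)-CY_i\ge-CL\big(\tfrac12+\sqrt{2\log4\ell}\big)\ge-2CL\sqrt{\log4\ell}.$$
So Lemma 6 applies with $\tau=1/2$.

The resulting sets $\{u_j\ge1\}$ cover the cubes, and their union has probability at most $3p_*\le1/16$. Each is nonempty and has probability below $1/2$, so it has the form $\{\langle v,w\rangle\ge1\}$. Lemma 7 now covers $V^0\cap[-CR,CR]^D$ with value at most $54p_*^3<p_*$. The rest of $V^0$ is covered by $2D$ coordinate half-spaces, whose value tends to $0$ as $R\to\infty$.

(b) Use the nonempty polyhedra $C^{-1}O_S$ in place of the cubes, with the affine functions $h_i(C\,\cdot)$ and $\theta=C/2$. No truncation is needed. Each vector $v$ lies in the span of the $a_i$ of one witness, so each increment in Lemma 7 involves at most two witnesses. The cover is valid exactly when no $O_S$ meets $\bigcap\{\langle e,w\rangle<r\}$. This is one linear feasibility problem per witness.

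(c) Use the same polyhedra, with $Z=C^{-1}V^\delta$ and $\theta=\delta/2$. Take an allowed measure with witness $S$, and project it on the span of the $a_i$ with $i\in S$. This span has dimension $d'\le\ell$. Let $\varrho$ be the log-concave density of the projection, translated to have barycenter $0$.

Put $t_0=\sqrt{2\log2\ell}$. By (10), the set $X=\{z:\langle a_i,z\rangle\ge-t_0,\ i\in S\}$ has mass at least $1/2$. Fradelizi's inequality [22] states that $\sup\varrho\le e^{d'}\varrho(0)$. With log-concavity, it gives $\varrho(bz)\ge e^{-d'}\varrho(z)$ for $0<b\le1$. So $bX$ has mass at least $\tau=\frac12(b/e)^\ell$.

For $b=\min(1,\delta/(2Ct_0))$ this verifies the hypothesis of Lemma 6. Take $p_0=\tau^2/24$. Then $\bar p=3p(C,\delta)/(2\tau)$ satisfies $\bar p\le1/16$ and $2\bar p^3\le p(C,\delta)$, and Lemma 7 finishes the proof. ∎

**Corollary 1.** Let $\varphi$ be safe of width $\ell$, and let Assumption 1 hold. Under every conditionally sub-Gaussian noise, the violation probability is at most $48\,p\big(C,2CL\sqrt{\log4\ell}\big)$.

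*Proof.* Use Theorem 2(a) if $p_*\le1/48$. Otherwise the bound exceeds $1$. ∎

**Remark 1.** Theorem 2 is an existence statement, and it bounds the size of the cover only in the linear case. Unlike the certificates of [1], these depend on time and on added scalar states.

## 7 Case Studies

Three linear examples mark the limits of the results. In each, the units $s_i$ are the standard deviations, or $1$ for a deterministic predicate.

### 7.1 A formula outside the safe fragment

The definition of $p(\sigma,\delta)$ also applies to $\varphi=\lozenge(\neg p_1\wedge\neg p_2\wedge\neg p_3)$. Given a 3-CNF formula, build a time-varying linear system that stores one standard Gaussian $y_v$ for each variable $v$. The system has three registers, which equal $1$ until these values are loaded. Afterwards it copies the three literals of one clause per step into the registers, as $\pm y_v$. Let $p_j$ say that register $j$ is at least $1$.

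If the formula is satisfiable, then $p(1,0)>0$. If it is not, then $p(\sigma,\varepsilon)=0$ for all $\sigma$ and all $\varepsilon<1$, because the signs of the $y_v$ in a violation would satisfy it. So the guarantee of Theorem 1(b) is NP-hard to achieve for this one fixed formula.

### 7.2 The margin in Theorem 2

Let $x(k+1)=w(k)\in\mathbb R$, $p_1=\{x\ge0\}$, $N=\ell+1$ and $\varphi=\bigvee_{k=1}^\ell\bigcirc^k\neg p_1$. Then $0\in V^0$, so no barrier cover exists. However, $p(C,Ct)=\Phi(t)^\ell$, where $\Phi$ is the normal distribution function. For $t=\sqrt{\log\ell}$ this tends to $0$ as $\ell\to\infty$. The order $\sqrt{\log\ell}$ in Theorem 2(a) is therefore optimal.

### 7.3 The noise factor in Theorem 2

Let $x(1)=w(0)\in\mathbb R^n$ and $N=2$. Require $\langle s,x(1)\rangle<n$ for all $s\in\{\pm1\}^n$. This formula has width $1$. Independent random signs are sub-Gaussian and always violate it, so every barrier cover has value at least $1$.

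On the other hand, $p(\sigma,\delta)=\mathbb P\{\sigma\|G\|_1\ge n-\delta\sqrt n\}$ tends to $0$ as $n\to\infty$, for fixed $\delta$ and $\sigma<\sqrt{\pi/2}$. So the factor $C$ cannot be lowered below $\sqrt{\pi/2}$, and barrier covers cannot match the accuracy of Theorem 1.

## 8 Conclusions

For linear Gaussian systems and smooth small-gain networks, safe formulas of bounded width can be verified soundly in deterministic polynomial time, with any fixed accuracy in the sense of a small perturbation. Sums of exponential barrier certificates are complete in a coarser sense, with losses independent of dimension and horizon.

The exponent in Theorem 1 is large, and we make no claim of practical efficiency. The results assume a given initial state. They do not cover dynamics with unbounded derivatives, such as the two nonlinear polynomial examples of [1]. We also leave open whether polynomial time is possible with a margin alone, without increasing the noise.
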